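\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\LA}{\textnormal{\textsc{lAXp}}}
\newcommand{\LC}{\textnormal{\textsc{lCXp}}}
\newcommand{\GA}{\textnormal{\textsc{gAXp}}}
\newcommand{\GC}{\textnormal{\textsc{gCXp}}}
\newcommand{\PA}{\mathcal{A}}
\newcommand{\PB}{\mathcal{B}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cp}{\operatorname{cap}}

\title{Explaining Circuits with Many Majority Gates:\\
a Tight Analysis for Rank-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordyniak, Paesani, Rychlicki and Szeider stated a meta-theorem for
smallest abductive and contrastive explanations of Boolean circuits
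with bounded rank-width and a constant number of majority gates. We
prove a meta-theorem that allows any number of majority gates, has
explicit running times, and also counts and lists the minimal
explanations. For circuits of size $n$ and rank-width $w$ whose gates
count only up to $d$, it runs in time
$2^{2^{O(w^2+dw\log w)}}n^{O(1)}$. This is optimal under the
Exponential Time Hypothesis (ETH) for $d$ polynomial in $w$. Smallest
local contrastive explanations and all subset-minimal explanations can
be found in polynomial time at bounded rank-width with no restriction
on the gates. For the other three problems, one unrestricted gate gives
W[1]-hardness and two give NP-hardness at constant width, so the
earlier statement needs a correction. Finally, we answer a question of
the same authors: smallest global explanations of decision trees can be
found in quasi-polynomial time, which is optimal under ETH.
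\end{abstract}

\section{Introduction}

Many classifiers decide by counting. A forest polls its trees, a
checklist raises an alarm when three symptoms are present, and a
larger system may feed such decisions into further votes. Anyone
affected by the outcome may ask which features settled it and which
would have changed it. How much counting can a model do before these
questions become intractable?

Ordyniak, Paesani, Rychlicki and Szeider~\cite{OPRS} study four kinds
of explanation: abductive and contrastive, each local or global. Their
central algorithmic result~\cite[Theorem~4]{OPRS} states that, for every
constant $c$, finding a smallest explanation of each kind is
fixed-parameter tractable in the rank-width of a circuit with at most
$c$ majority gates. It gives no explicit dependence on the width, and
it does not apply to models that vote many times.

\subsection*{Our Approach}

We measure how far a gate has to count. Its \emph{quorum} is the least
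number of equal inputs that can settle its value. Thus AND and OR have
quorum one, while ``at least three'' and ``all but at most two'' have
quorum at most three, whatever their fan-in. It turns out that the
number of gates with small quorum is irrelevant for tractability. For
three of the four kinds of explanation, the complexity changes with
the first gate of large quorum and again with the second.

\subsection*{Technical Contributions}

Let $\kappa(w,d)=w^2+dw\log(w+1)$. Consider a circuit with $n$ gates and
rank-width $w$ whose two largest quorums are $d_1\geq d_2$.
Theorem~\ref{thm:meta} finds a smallest explanation of any of the four
kinds, and counts the subset-minimal ones, in time
\[
  (2d_1)^{2^{O(\kappa(w,d_2))}}\,n^{O(1)} .
\]
It also gives faster algorithms, which tolerate more gates of large
quorum, for local contrastive and for subset-minimal explanations. The
function $\kappa$ comes from a new bound on the information that
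counting gates receive across a cut of rank $w$. We show that such a cut
has $2^{O(w^2+dw\log w)}$ classes of $d$-neighbour equivalence, improving
the bound $2^{O(dw^2)}$ used in~\cite{BTV,BDJ}. Conversely, we show how
to store and retrieve $\Omega(\kappa(w,d))$ bits across such a cut when
$d$ is polynomial in $w$. This yields matching lower bounds
(Theorem~\ref{thm:eth}).

Theorem~\ref{thm:meta} contains the cases of~\cite[Theorem~4]{OPRS} in
which $c=0$ or the explanation is local contrastive. \emph{All other
cases of that statement fail under standard assumptions}: they imply
$\mathsf{FPT}=\mathsf{W}[1]$ for $c=1$ and $\mathsf{P}=\mathsf{NP}$ for
$c\geq2$ (Theorems~\ref{thm:one} and~\ref{thm:two}). The proof
in~\cite{OPRS} applies~\cite[Theorem~1.2]{BDJ}, which concerns an
extension of \emph{existential} monadic second-order logic, to formulas
that measure set sizes under a universal set quantifier. The
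applications to ensembles in~\cite[Corollaries~7 and~15]{OPRS} remain
true and follow from our theorem.

We also address the question, left open in~\cite{OPRS}, of whether
smallest global explanations for decision trees are NP-hard to find.
For trees with $N$ leaves we give an $N^{O(\log N)}$ algorithm and a
matching lower bound.

\subsection*{Broader Impact and Earlier Work}

Comparing models by the cost of explaining them goes back to Barcel\'o
et al.~\cite{BMPS}. Bassan et al.~\cite{BAZK} prove hardness for
ensembles of a constant number of linear models. Those models have
weights encoded in binary, whereas our gates are unweighted.

For bounded quorums, fixed-parameter tractability of finding a smallest
explanation can also be derived from the theorem of Courcelle, Makowsky
and Rotics~\cite{CMR}, without our running times. The closest work on
large thresholds is by Dreier, Ganian and Hamm~\cite{DGH}. They give XP
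algorithms, parameterized by clique-width, for a logic that allows one
size comparison on each block of universally quantified sets, and they
prove that two comparisons lead to NP-hardness on trees. Our boundary
between one and two large gates parallels theirs, and we borrow their
idea of recording only extreme counts. What we add is hardness for the
explanation problems themselves and the optimal dependence on
rank-width and quorum. For quorum one, our storage method adapts the
encoding with which Bergougnoux, Korhonen and Nederlof~\cite{BKN}
exclude time $2^{o(w^2)}n^{O(1)}$ for \textsc{Independent Set}. Larger
quorums need a different construction.

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation, and
Section~\ref{sec:over} summarises the results. The algorithms are in
Section~\ref{sec:alg}, the lower bounds in Section~\ref{sec:hard}, and
open questions in Section~\ref{sec:con}.

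\section{Preliminaries}\label{sec:pre}

We write $[i]=\{1,\dots,i\}$. Logarithms are binary, and ranks and inner
products are taken over $\GF$.

\subsection{Parameterized Complexity}

We use the following standard facts~\cite{Book}. \textsc{Multicoloured
Clique} is W[1]-hard and \textsc{Hitting Set} is W[2]-hard in the
solution size $k$. Under ETH, neither \textsc{3-SAT} with $\nu$
variables nor \textsc{Vertex Cover} with $\nu$ vertices can be solved in
time $2^{o(\nu)}$, and \textsc{Multicoloured Clique} with $\nu$ vertices
cannot be solved in time $f(k)\nu^{o(k)}$. In running times, $f$ always
denotes an arbitrary computable function.

\subsection{Boolean Circuits}

A \emph{circuit} $D$ is a directed acyclic graph on a set $V$ of $n\geq2$
gates with a single sink $o$. Its sources are the input gates, which we
identify with the set $F$ of \emph{features}. Each other gate is an AND-,
OR-, NOT- or MAJ-gate. A MAJ-gate has an integer threshold $\theta$ and
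takes value $1$ if at least $\theta$ of its in-neighbours do. A
\emph{$c$-BC} is a circuit with at most $c$ MAJ-gates. An \emph{example}
is a map $e:F\to\{0,1\}$, and its class $D(e)$ is the resulting value
of~$o$.

\subsection{Rank-Width}

Let $A$ be the adjacency matrix of the directed graph $D$. For
$X\subseteq V$ put
\[
 \rho(X)=\rk A[X,V\setminus X]+\rk A[V\setminus X,X].
\]
A \emph{decomposition} is a rooted binary tree $T$ with leaf set $V$. Let
$V_t$ be the set of leaves below a node $t$. The width of $T$ is
$\max_t\rho(V_t)$, and the \emph{rank-width} of $D$ is the least width of
a decomposition. This is the bi-rank-width of Kant\'e and Rao~\cite{KR}.
For undirected graphs one uses a single summand. The directed notion is
not spelled out in~\cite{OPRS}; Proposition~\ref{pro:undirected} shows
that the directions of the arcs cannot be ignored.

If all prefixes $X$ of some ordering of $V$ satisfy $\rho(X)\leq r$, then
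the rank-width is at most $\max\{r,2\}$. In particular, if the underlying
graph has pathwidth $p$, then both its rank-width and that of $D$ are
$O(p)$.

\begin{lemma}\label{lem:dec}
Given a circuit of rank-width $w$, a decomposition of width $O(w)$ can be
computed in time $2^{O(w)}n^{O(1)}$.
\end{lemma}
\begin{proof}
For an undirected graph of rank-width $k$, the algorithm of Oum and
Seymour~\cite{OS} finds a decomposition of width at most $3k+1$ in time
$2^{O(k)}$ times a polynomial. Apply it to the graph $G$ with a path
$v^+v^\circ v^-$ for each gate $v$ and an edge $u^+v^-$ for each arc
$(u,v)$. A cut of $G$ that splits none of these paths has the rank $\rho$
of the corresponding cut of $D$. Replacing each leaf of an optimal
decomposition of $D$ by three leaves therefore shows that $G$ has
rank-width at most $\max\{w,2\}$.

Let $r=O(w)$ be the width of the computed decomposition, and restrict
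it to the leaves $v^+$. Each set $V_t$ then has the form
$X=\{v:v^+\in Z\}$, where the cut $(Z,\overline Z)$ of $G$ has rank at
most $r$. Call $v$ \emph{split} if exactly one of $v^+,v^-$ is in $Z$. In
the cut matrix, the rows of the vertices $v^\circ\in Z$ with $v$ split are
nonzero and have disjoint supports. The same holds for the columns of
the vertices $v^\circ\notin Z$ with $v$ split. So at most $2r$ gates are
split. After deleting their columns, $A[X,V\setminus X]$ and
$A[V\setminus X,X]$ are submatrices of the cut matrix and of its
transpose. Hence $\rho(X)\leq4r$.
\end{proof}

\section{Considered Problems and Parameters}\label{sec:prob}

A \emph{pattern} is a map $\tau:F\to\{0,1,*\}$. A feature is \emph{free}
if it is mapped to $*$ and \emph{fixed} otherwise. An example
\emph{agrees} with $\tau$ if they coincide on the fixed features. For a
model $M$ and a class $b$, the pattern is \emph{$b$-safe} if no example
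of class $b$ agrees with it. The explanations of~\cite{OPRS} can then be
described as follows.
\begin{itemize}
\item A \emph{local abductive explanation} (\LA) for $e$ is the set of
fixed features of a pattern that agrees with $e$ and is $(1-M(e))$-safe.
\item A \emph{local contrastive explanation} (\LC) for $e$ is the set of
free features of a pattern that agrees with $e$ and is not
$(1-M(e))$-safe.
\item A \emph{global abductive explanation} (\GA) for a class $y$ is a
$(1-y)$-safe pattern.
\item A \emph{global contrastive explanation} (\GC) for $y$ is a $y$-safe
pattern.
\end{itemize}
Each instance determines the class $b$, so we just say \emph{safe}. We
identify a global explanation with its set of fixed feature--value
pairs. Fixing further features preserves safety. Consequently an
explanation is subset-minimal exactly if no single element can be
removed from it.

For a kind $\mathcal P$ of explanation, $\mathcal P_{\|}$ asks whether
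there is an explanation of size at most $k$, and $\mathcal P_\subseteq$
asks for a subset-minimal explanation if one exists. The eight problems
fall into two groups:
\[
 \PA=\{\LA_{\|},\GA_{\|},\GC_{\|}\},\qquad
 \PB=\{\LC_{\|},\LA_\subseteq,\LC_\subseteq,\GA_\subseteq,\GC_\subseteq\}.
\]

The \emph{quorum} of a MAJ-gate with fan-in $p$ and threshold $\theta$ is
$\max\{1,\min\{\theta,p-\theta+1\}\}$. All other gates have quorum $1$.
We list the quorums as $d_1\geq d_2\geq\cdots$, with $d_i=1$ for $i>n$.
Every $c$-BC has $d_{c+1}=1$. For each non-input gate $g$ of quorum $d$
there are a bit $z_g$ and a non-decreasing or non-increasing function
$\varphi_g:\{0,\dots,d\}\to\{0,1\}$ such that the value of $g$ is
\begin{equation}\label{eq:gate}
 \varphi_g\bigl(\min\{d,\ \text{number of in-neighbours of $g$ with value
 $z_g$}\}\bigr).
\end{equation}
For a MAJ-gate, count ones if $\theta\leq p-\theta+1$ and zeros otherwise.

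\section{Overview of Results}\label{sec:over}

Table~\ref{tab} lists the results for circuits. None of its algorithms
restricts the number of MAJ-gates, and none needs a decomposition as
part of the input. The results for decision trees are
Theorems~\ref{thm:dt} and~\ref{thm:dthard}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}cllll@{}}
\toprule
problems & quorums & algorithm & excluded under ETH & theorems\\
\midrule
$\PA$ & $d_1\leq d$ & $2^{2^{O(\kappa)}}n^{O(1)}$
 & $2^{2^{o(\kappa)}}n^{O(1)}$ & \ref{thm:meta}, \ref{thm:eth}\\
$\PA$ & $d_2\leq d$ & $n^{2^{O(\kappa)}}$
 & $f(w)\,n^{2^{o(\kappa)}}$ & \ref{thm:meta}, \ref{thm:one}, \ref{thm:eth}\\
$\PA$ & $d_3=1$ & \multicolumn{2}{l}{NP-hard for constant $w$}
 & \ref{thm:two}\\
$\PB$ & $d_{c+1}\leq d$, $c$ constant & $2^{O(\kappa)}n^{O(1)}$
 & $2^{o(\kappa)}n^{O(1)}$ & \ref{thm:meta}, \ref{thm:eth}\\
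$\PB$ & arbitrary & $n^{2^{O(w)}}$
 & $f(w)\,n^{2^{o(w)}}$ & \ref{thm:meta}, \ref{thm:eth}\\
\bottomrule
\end{tabular}
\caption{Circuits with $n$ gates and rank-width $w$, where
$\kappa=\kappa(w,d)$. The lower bounds involving $\kappa$ are for $d$
polynomially bounded in $w$, as specified in Theorem~\ref{thm:eth}.}
\label{tab}
\end{table}

\section{Algorithmic Results}\label{sec:alg}

\subsection{A Meta-Theorem for Circuits with Many Majority Gates}

We begin with the combinatorial bound behind the function $\kappa$.

\begin{lemma}\label{lem:count}
Let $\mathcal W$ be a vector space of subsets of a finite set $X$ under
symmetric difference, of dimension at most $r$, and let $d\geq1$. As $S$
ranges over the subsets of $X$, there are at most
$2^{r^2}(2r+1)^{(d-1)r}$ distinct functions
$W\mapsto\min\{d,|W\cap S|\}$ on $\mathcal W$.
\end{lemma}
\begin{proof}
Fix $S$, and call $W\in\mathcal W$ \emph{light} if $|W\cap S|<d$. Choose
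light sets $W_1,\dots,W_r$ whose span contains every light set, padding
with $\emptyset$ if necessary. The \emph{type} of $u\in S$ is
$\{i:u\in W_i\}$. Record the tuple $(W_1,\dots,W_r)$ and the multiset of
nonempty types.

This record determines the function. A set outside the span of the
$W_i$ is not light, so its value is $d$. If $W$ is the symmetric
difference of the $W_i$ with $i\in J$, then $|W\cap S|$ is the number of
recorded types, with multiplicity, that meet $J$ in an odd number of
elements.

There are at most $2^{r^2}$ tuples. The sizes of the types sum to
$\sum_i|W_i\cap S|\leq(d-1)r$. Write the nonempty types one after
another, mark the last element of each, and pad with blanks. This
encodes the multiset by a word of length $(d-1)r$ over $2r+1$ symbols.
\end{proof}

Our algorithms use tree automata in the following form. A \emph{scheme}
on a decomposition $T$ has a finite set of states at each node. Each
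inner node has a set of allowed triples of states for itself and its
two children. Each leaf has a set of allowed pairs of a letter from
$\{0,1,*\}$ and a state. A \emph{run} assigns states to all nodes and
letters to all leaves so that all triples and pairs are allowed. If
there are at most $K$ states per node, bottom-up dynamic programming
counts the runs in time $(Kn)^{O(1)}$. Given a cost for each letter at
each leaf, it also finds a cheapest run. Both tasks remain possible when
the letters of some leaves are prescribed.

We encode the evaluation of a circuit by recording what crosses each
cut in both directions, following~\cite{BTV}. Give each gate $g$ a
positive integer $\cp(g)$. The \emph{message} of a labelling
$a:X\to\{0,1\}$ of $X\subseteq V$ is the vector with entries
\[
 \min\bigl\{\cp(g),\ |\{u\in X:(u,g)\text{ is an arc},\ a(u)=z\}|\bigr\}
 \qquad(g\in V\setminus X,\ z\in\{0,1\}).
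\]
Let $\mathcal M(X)$ be the set of all messages of $X$. If $\rho(X)\leq r$,
then the in-neighbourhoods within $X$ of the gates outside $X$ span a
space of dimension at most $r$. Suppose that at most $c$ gates have cap
$n$ and all others have cap $d$. Lemma~\ref{lem:count}, applied to
$a^{-1}(0)$ and $a^{-1}(1)$, gives
\begin{equation}\label{eq:few}
 |\mathcal M(X)|\leq 2^{O(\kappa(r,d))}(n+1)^{2c}.
\end{equation}
There are at most $2^r$ distinct such in-neighbourhoods, so if all caps
equal $n$, then
\begin{equation}\label{eq:all}
 |\mathcal M(X)|\leq(n+1)^{2^{r+1}}.
\end{equation}

\begin{lemma}\label{lem:scheme}
Suppose that $\mathcal M(V_t)$ and $\mathcal M(V\setminus V_t)$ have size
at most $K$ for all nodes $t$. In time $(Kn)^{O(1)}$ one can build a
scheme with letters $0,1$ and at most $K^2$ states per node that has
exactly one run for each labelling $a:V\to\{0,1\}$. In this run, the state
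of each leaf $g$ contains the numbers of in-neighbours of $g$ labelled
$0$ and $1$, both capped at $\cp(g)$.
\end{lemma}
\begin{proof}
For messages $p,p'$ of disjoint sets $X,X'$, form $p\oplus p'$ by
discarding the entries of gates in $X\cup X'$, adding, and applying the
caps. This is the message of the combined labelling. We can therefore
compute the sets $\mathcal M(V_t)$ bottom-up, and then the sets
$\mathcal M(V\setminus V_t)$ top-down.

The states at $t$ are the pairs
$(p,q)\in\mathcal M(V_t)\times\mathcal M(V\setminus V_t)$. The root has a
single state. A state $(p,q)$ is allowed with child states $(p',q')$ and
$(p'',q'')$ if
\[
 p=p'\oplus p'',\qquad q'=q\oplus p'',\qquad q''=q\oplus p'.
\]
At a leaf $g$, the letter $z$ is allowed with $(p,q)$ if $p$ is the
message of $g\mapsto z$. Fix the letters $a$. By bottom-up induction, the
first component at $t$ must be the message of $a$ on $V_t$. By top-down
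induction, the second must be the message of $a$ on $V\setminus V_t$.
These states do form a run, and the second component at a leaf consists
of the two required numbers.
\end{proof}

If $\cp(g)$ is at least the quorum of a non-input gate $g$, we can
\emph{check} $g$: we delete the pairs at leaf $g$ whose letter differs
from the value~\eqref{eq:gate}. We can now prove the main theorem.

\begin{theorem}\label{thm:meta}
Let $D$ be a circuit with $n$ gates, rank-width $w$ and any number of
MAJ-gates.
\begin{enumerate}[(a)]
\item For each of \LA, \LC, \GA\ and \GC, one can count the
subset-minimal explanations, and find a smallest one if one exists, in
time
\[
 (2d_1)^{2^{O(\kappa(w,d_2))}}n^{O(1)}.
\]
The subset-minimal explanations can be listed with this delay.
\item For every $c\geq0$, all problems in $\PB$ can be solved in time
$2^{O(\kappa(w,d_{c+1}))}n^{O(c+1)}$.
\item All problems in $\PB$ can be solved in time $n^{2^{O(w)}}$.
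\end{enumerate}
\end{theorem}
\begin{proof}
Compute a decomposition of width $O(w)$ by Lemma~\ref{lem:dec}. Let $b$
be the class that safe patterns exclude.

\smallskip\noindent\emph{Parts (b) and (c).}
For (b), give cap $n$ to the $c$ gates of largest quorum and cap
$d_{c+1}$ to the rest. For (c), give cap $n$ to all gates. In the scheme of
Lemma~\ref{lem:scheme}, check all non-input gates and prescribe the letter
of $o$. Since $D$ is acyclic, the runs correspond bijectively to the
examples of the prescribed class. A cheapest run gives an example of
class $b$ at minimum Hamming distance from $e$. This solves $\LC_{\|}$ and
$\LC_\subseteq$.

By prescribing letters of input gates, we can also test whether a
pattern is safe. For $\LA_\subseteq$, start with the pattern $e$. For the
global problems, start with any example of class $1-b$; if there is
none, there is no explanation. Go through the features and free each
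one if the pattern stays safe. The result is subset-minimal. The running
times follow from~\eqref{eq:few} and~\eqref{eq:all}.

\smallskip\noindent\emph{Part (a): the largest gate.}
Let $h$ be a non-input gate of quorum $d_1$. Give all gates cap $d_2$, so
that Lemma~\ref{lem:scheme} applies with $K=2^{O(\kappa(w,d_2))}$. For
each $\beta\in\{0,1\}$ take a copy of its scheme, check all non-input
gates except $h$, and require letter $\beta$ at $h$ and letter $b$ at $o$.
Let $\mathcal S$ be the disjoint union of the two copies. It has at most
$2K^2$ states per node, each tagged with its $\beta$.

The \emph{weight} of a run is the number of in-neighbours of $h$ with
letter $z_h$, capped at $d_1$. By~\eqref{eq:gate}, the examples of class
$b$ correspond to the runs whose weight lies in $\varphi_h^{-1}(\beta)$.
The \emph{hull} of a set of weights is the smallest interval containing
it, and the empty set is its own hull. The hull of a union, and the hull
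of a sumset capped at $d_1$, are determined by the hulls of the two
operands. Moreover $\varphi_h^{-1}(\beta)$ is an initial or a final
segment of $\{0,\dots,d_1\}$. A set of weights therefore meets it if and
only if its hull does.

\smallskip\noindent\emph{Part (a): tables.}
Fix a pattern $\tau$ and a node $t$. A \emph{lower run} assigns states and
letters within the subtree of $t$. An \emph{upper run} assigns a state to
$t$, and states and letters outside this subtree. Each must satisfy the
constraints of $\mathcal S$ whose entries it assigns completely, and its
letters must coincide with $\tau$ on the fixed features it covers. Its
weight is computed from its own letters. For a state $q$ at $t$, let
$I_t(q)$ and $O_t(q)$ be the hulls of the weights of the lower and the
upper runs, respectively, with state $q$ at $t$. These tables have three
properties.
\begin{enumerate}[(i)]
\item At an input leaf $x$, the table $I_x$ is determined by $\tau(x)$. At
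the other leaves it is independent of $\tau$. At the root, every entry of
$O_t$ is $\{0\}$.
\item Let $t$ have children $t',t''$. Then $I_t(q)$ is the hull of the
union, over all allowed triples $(q,q',q'')$, of the capped sumsets
$I_{t'}(q')+I_{t''}(q'')$. In the same way $O_{t'}$ is obtained from $O_t$
and $I_{t''}$, and $O_{t''}$ from $O_t$ and $I_{t'}$.
\item For any node $t$, the pattern $\tau$ is unsafe if and only if, for
some state $q$ with tag $\beta$, the capped sumset $I_t(q)+O_t(q)$ meets
$\varphi_h^{-1}(\beta)$.
\end{enumerate}
At an input leaf $x$, the table $O_x$ does not depend on $\tau(x)$. By (i)
and (iii), it thus determines the safety of each of the three patterns
that equal $\tau$ outside $x$.

\smallskip\noindent\emph{Part (a): a scheme for the explanations.}
We now use a two-sided version of the subset construction
(compare~\cite{CM}). Define a scheme $\mathcal S^*$ whose states at $t$
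are the pairs of tables $(I_t,O_t)$, with $O_t$ fixed by (i) at the root.
Its letter at an input leaf $x$ stands for $\tau(x)$, and at all other
leaves it is $0$. Its constraints are (i) and (ii). As in
Lemma~\ref{lem:scheme}, the letters force the tables $I_t$ bottom-up and
then the tables $O_t$ top-down. So each pattern has exactly one run, and
this run carries the true tables. The number of states per node is at most
\[
 \bigl((d_1+1)^2+1\bigr)^{4K^2}=(2d_1)^{2^{O(\kappa(w,d_2))}},
\]
and $\mathcal S^*$ can be built in time polynomial in this bound and $n$.

Finally, restrict the allowed pairs at each input leaf $x$. For the
local kinds, keep only the letters $e(x)$ and $*$. For \LA, \GA\ and \GC,
require that $\tau$ is safe and that, if $x$ is fixed, freeing $x$ makes it
unsafe. For \LC, require that $\tau$ is unsafe and that, if $x$ is free,
fixing $x$ to $e(x)$ makes it safe. These conditions depend only on
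$\tau(x)$ and $O_x$. The remaining runs correspond bijectively to the
subset-minimal explanations, so we can count these and find a smallest
one. To list them, prescribe letters one leaf at a time and use counting
to discard the branches that contain no run.
\end{proof}

Part (a) is a fixed-parameter algorithm in $w+d_1$ and an XP algorithm in
$w+d_2$. The circuits that~\cite[Lemmas~6 and~14]{OPRS} build for
ensembles consist of the features, their negations, and a number of
further gates bounded in the parameters. They have bounded pathwidth,
and $d_1$ is at most the size of the ensemble. Hence
\cite[Corollaries~7 and~15]{OPRS} follow, now together with counting and
listing, two tasks raised in the conclusion of that paper.

\subsection{Decision Trees and their Ensembles}

A decision tree tests one feature at each inner node and has a class at
each leaf. A smallest global explanation can be long, but it is always
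close to a path of the tree.

\begin{theorem}\label{thm:dt}
For a decision tree with $N$ leaves that tests $p$ features, $\GA_{\|}$
and $\GC_{\|}$ can be solved in time $(p+1)^{O(\log N)}$ times a
polynomial in the input size. Hence they are not NP-hard unless
$\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$.
\end{theorem}
\begin{proof}
Remove repeated tests, so that no path tests a feature twice. A pattern
is then $b$-safe exactly if it contradicts the path to every $b$-leaf,
which can be tested in polynomial time.

Let $\tau$ be a smallest safe pattern. Walk down from the root, obeying
$\tau$ at fixed features and moving to a child with the fewest leaves at
free features. Let $\alpha$ be the set of feature--value pairs on this
path. Each step at a free feature at least halves the number of leaves
below, so $|\alpha\setminus\tau|\leq\log N$. The path does not contradict
$\tau$, so it ends in a leaf of class $1-b$. Thus $\alpha$ is safe, and
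$|\tau|\leq|\alpha|$. It follows that
\[
 |\tau\setminus\alpha|\leq|\alpha\setminus\tau|\leq\log N.
\]
It therefore suffices to test the patterns that differ from some
root-to-leaf path on at most $2\log N$ of the tested features. There are
at most $N(3p+1)^{2\log N}$ of them.
\end{proof}

An ensemble of $s$ trees with at most $N$ leaves each can be multiplied
out into one tree with at most $N^s$ leaves~\cite[proof of
Theorem~11]{OPRS}. Both problems can thus be solved for such ensembles in
time $(sN)^{O(s\log N)}$ times a polynomial in the input size.

\section{Hardness Results}\label{sec:hard}

Every circuit in our reductions gives class $0$ to the all-zero example
$e_0$. We ask for local explanations for $e_0$, global abductive
explanations for $0$, and global contrastive explanations for $1$. So
\emph{safe} means $1$-safe for all of them.

An algorithm for any problem in $\PB$ decides whether such a circuit has
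an example of class $1$ (see~\cite[Lemma~19]{OPRS}). Indeed, this is the
case exactly if a local contrastive explanation exists, and exactly if
the empty explanation is invalid for the other three kinds. For $\PA$ and
a budget $k$, we prove that a yes-instance gives a safe pattern that fixes
at most $k$ features, all to $0$, and that any safe pattern with at most
$k$ fixed features gives a yes-instance. This treats the three problems
at once.

A \emph{shielded bit} is the parity of $k+1$ fresh features. Under a
pattern with at most $k$ fixed features, all shielded bits can still be
set freely and independently. Protecting a bit by $k+1$ features is a
known device; see, e.g.,~\cite{KLT}.

\subsection{A Meta-Theorem for Lower Bounds}

We describe circuits by programs. A \emph{program of width $r$} has $r$
one-bit registers, initially $0$, and a fixed sequence of instructions of
the following forms.
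\begin{itemize}
\item Load a feature into a register. Each feature is loaded only once.
\item Set a register to a Boolean function of at most two registers.
\item \emph{Post} the value of a register on a named \emph{board}, with a
label $x\in\GF^r$.
\item \emph{Query} a board with a vector $y\in\GF^r$ and a threshold
$\theta\geq1$. The answer is stored in a register. It is $1$ exactly if at
least $\theta$ posts on the board have value $1$ and a label $x$ with
$\langle x,y\rangle=1$.
\end{itemize}
Labels, vectors and thresholds are constants. All posts on a board
precede all queries to it. A board is \emph{open} from its first post to
its last query, and at most three boards may be open at a time. The
output is the final value of the first register.

A program is \emph{plain} if it has at most one board and all its labels
and query vectors equal the first unit vector. We then call the posts
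\emph{votes} and the queries \emph{tallies}. Using disjunctive normal
form, a program can evaluate any Boolean function of $p$ registers with
$O(1)$ further registers and $2^{O(p)}$ instructions. We use this freely.

\begin{lemma}\label{lem:prog}
A program of width $r$ can be converted in polynomial time into an
equivalent circuit of rank-width $O(r)$. Its only MAJ-gates are at most
one for each query with threshold $\theta\geq2$, and this gate has quorum
at most $\theta$. For a plain program with $c$ tallies, the circuit has
pathwidth $O(r+c)$.
\end{lemma}
\begin{proof}
First create a gate with constant value $0$ from a dummy feature and its
negation. Then replace each instruction by $O(1)$ gates. A post becomes an
OR-gate that copies the register. A query becomes a MAJ-gate, or an
OR-gate if $\theta=1$. Its in-neighbours are the constant gate and the
posts on its board with $\langle x,y\rangle=1$.

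Order the gates by creation, so that all arcs point forward. Call a gate
\emph{current} for an instruction if it is the constant gate, holds a
register at the start of the instruction, or belongs to the instruction.
There are $r+O(1)$ such gates. An arc leaving a prefix of the order either
starts at a current gate or joins a post to a query on an open board. The
arcs of one board form a matrix with entries $\langle x,y\rangle$, whose
rank is at most $r$. Hence each prefix $X$ has $\rho(X)\leq4r+O(1)$. For a
plain program, the sets of current gates, each extended by the $c$ tallies
and the two gates feeding the constant gate, are the bags of a path
decomposition.

Finally delete all gates that have no path to the output. This increases
neither width. Features on which the output does not depend occur in no
minimal explanation, so adding or deleting them is harmless.
\end{proof}

A board can hold many more bits than the dimension of its labels. An
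\emph{$(r,d)$-memory of capacity $N$} divides $N$ bits into blocks of at
most $r$ bits. For each block it has a \emph{write} routine, which makes
posts, and a \emph{read} routine, which makes queries with thresholds at
most $d$. Once every block has been written exactly once to a fresh board,
each read routine must return the content of its block. The routines have
width $O(r)$ and can be constructed in time $2^{O(r)}$. The first memory
below is adapted from~\cite{BKN}.

\begin{lemma}\label{lem:memory}
\begin{enumerate}[(a)]
\item For every $r$ there is an $(r,1)$-memory of capacity $r^2$.
\item Fix $q\geq2$. For all $s\geq2$ and $1\leq\Delta\leq s^{q-1}$ there
is an $(s^2,q\Delta)$-memory of capacity $\Delta s\lfloor\log s!\rfloor$.
The implicit constants depend only on $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The blocks are the rows of a matrix $X\in\GF^{r\times r}$. Let
$\mathbf e_i$ be the $i$-th unit vector. To write row $i$, post for every
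$v\in\GF^r$ the truth value of ``row $i$ equals $v$'', with label
$(\mathbf e_i,v)$. For each row exactly one post has value $1$, and the
inner product of its label with $(u,\mathbf e_j)$ is $u_i+X_{ij}$. So the
query with vector $(u,\mathbf e_j)$ and threshold $1$ returns $0$ exactly
if $u$ is column $j$ of $X$. We read $X_{ij}$ as the disjunction of the
negated answers over all $u$ with $u_i=1$.

(b) Let $\Gamma\subseteq\mathbb Z_s^q$ be a union of $\Delta$ distinct
cosets of $\{(a,\dots,a):a\in\mathbb Z_s\}$. Then $|\Gamma|=\Delta s$, and
for all $i\in[q]$ and $a\in\mathbb Z_s$ exactly $\Delta$ elements
$\alpha\in\Gamma$ have $\alpha_i=a$. For each $\alpha\in\Gamma$ there is a
block of $\lfloor\log s!\rfloor\leq s^2$ bits. We encode its content
injectively as a permutation $\pi_\alpha$ of $[s]$.

Labels are characteristic vectors of subsets of the $qs^2$ points of
$[q]\times\mathbb Z_s\times[s]$. For $\alpha\in\Gamma$ and $x,y\in[s]$ let
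\[
 E(\alpha,x,y)=\{(i,\alpha_i,x):i<q\}\cup\{(q,\alpha_q,y)\}.
\]
Distinct triples give distinct sets of size $q$. To write block $\alpha$,
post for all $x,y$ the truth value of $\pi_\alpha(x)=y$, with label
$E(\alpha,x,y)$. Call a set \emph{active} if it is posted with value $1$.
Since each $\pi_\alpha$ is a permutation, every point lies in exactly
$\Delta$ active sets once all blocks are written.

To test whether $E=E(\alpha,x,y)$ is active, consider for each
$J\subseteq E$ the number $c_J$ of active sets that meet $J$ in an odd
number of points. We have $c_J\leq q\Delta$. Thus $c_J$ is the sum of the
answers to the queries with vector $J$ and thresholds $1,\dots,q\Delta$.
An active set $E'$ contributes to $\sum_{J\subseteq E}(-1)^{|J|+1}c_J$ the
amount
\[
 \sum_{J\subseteq E}(-1)^{|J|+1}\,\frac{1-(-1)^{|J\cap E'|}}2
 =\frac12\sum_{J\subseteq E}(-1)^{|J\setminus E'|}.
\]
This is $2^{q-1}$ if $E\subseteq E'$, that is, if $E=E'$, and it is $0$
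otherwise. So the alternating sum is $2^{q-1}$ if $E$ is active and $0$ if
not. We accumulate it modulo $2^q$ in $q$ registers. Doing so for all
$x,y$ puts the permutation matrix of $\pi_\alpha$ into $s^2$ registers, and
each bit of the block is a Boolean function of these.
\end{proof}

\begin{lemma}\label{lem:compress}
For every integer $\gamma\geq1$ there are $\lambda>0$ and $w_0$ with the
following property. Let $w\geq w_0$ and $1\leq d\leq w^\gamma$. Every plain
program with width at most $\lambda\kappa(w,d)$, $L$ instructions and $c$
tallies can be converted, in time $2^{O(w)}L^{O(1)}$, into an equivalent
circuit with rank-width at most $w$ and $d_{c+1}\leq d$. If $d=1$, the
circuit is a $c$-BC.
\end{lemma}
\begin{proof}
Put $q=2\gamma+2$, $s=\lfloor\sqrt{\eta w}\rfloor$ and $r=s^2$, where the
constant $\eta>0$ is chosen below. The memory of Lemma~\ref{lem:memory}(a)
has capacity $\Omega(w^2)$, which is $\Omega(\kappa(w,d))$ if $d<q$. If
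$d\geq q$, put $\Delta=\lfloor d/q\rfloor$. For large $w$ we have
$\Delta\leq w^\gamma\leq s^{q-1}$, and Lemma~\ref{lem:memory}(b) gives
capacity $\Omega(dw\log w)$. Taking the larger memory, we obtain in all
cases an $(r,d)$-memory with $w^{O(1)}$ blocks and capacity at least
$\lambda\kappa(w,d)$, for some $\lambda>0$ depending on $\gamma$ and $\eta$.

Keep the registers of the given program in this memory, starting with a
board on which all blocks are zero. To simulate an instruction, read its
operands and execute it. Then take the blocks one at a time: read the
block, update it if it contains the target register, and write it to a
fresh board. Only two memory boards are open at any time. Votes and
tallies use a third board. At the end, read the output bit.

The new program has width $O(r)$ and $2^{O(w)}L$ instructions. Apart from
the $c$ tallies, its thresholds are at most $d$. Lemma~\ref{lem:prog} gives
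a circuit of rank-width at most $Cr$, where $C$ depends only on $\gamma$.
Choose $\eta=1/C$.
\end{proof}

\subsection{Boolean Circuits}

Two of our reductions use the following encoding of \textsc{Multicoloured
Clique}. Let the graph have vertex set $[\nu]$, edge set $E$, and a proper
colouring with classes $V_1,\dots,V_k$, where $3\leq k\leq\nu$. Let $E_{ij}$
be the set of edges between $V_i$ and $V_j$, and let $\varepsilon(i)$ be the
end of $\varepsilon\in E_{ij}$ in $V_i$. Impose on $S\subseteq E$ the
constraints
\begin{equation}\label{eq:clique}
\begin{aligned}
 |S\cap E_{ij}|&\geq1 &&(i<j),\\
 \sum_{\varepsilon\in S\cap E_{ij}}\varepsilon(i)
 +\sum_{\varepsilon\in S\cap E_{ij'}}\bigl(\nu-\varepsilon(i)\bigr)
 &\geq\nu &&(i,j,j'\text{ distinct}).
\end{aligned}
\end{equation}
Write them as $\sum_{\varepsilon\in S}a_\ell(\varepsilon)\geq b_\ell$ for
$\ell\in[m]$, where $m\leq k^3$, $0\leq a_\ell(\varepsilon)\leq\nu$ and
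$b_\ell\geq1$. A solution with at most $\binom k2$ edges has exactly one
edge in each $E_{ij}$. The constraints for $(i,j,j')$ and $(i,j',j)$ then
force its edges in $E_{ij}$ and $E_{ij'}$ to share their end in $V_i$. So
the solution is the edge set of a $k$-clique. Conversely, the edge set of
a $k$-clique satisfies all constraints with equality.

\begin{theorem}\label{thm:one}
Each problem in $\PA$ is W[1]-hard for $1$-BCs, parameterized by the
pathwidth of the circuit plus the size of the explanation.
\end{theorem}
\begin{proof}
Let $A_\ell=\sum_{\varepsilon\in E}a_\ell(\varepsilon)$ and
$\theta=\nu|E|$. We may assume $A_\ell\geq b_\ell$ for all $\ell$, since
otherwise there is no $k$-clique. The budget is $\binom k2$, and bits are
shielded with respect to this budget.

A plain program first computes $\lceil\log m\rceil$ shielded bits. They
select an index $\ell\in[m]$ through a fixed surjection. For each edge
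$\varepsilon$, the program loads a feature $x_\varepsilon$ and casts
$a_\ell(\varepsilon)x_\varepsilon$ votes of value $1$. It then casts another
$\theta-A_\ell+b_\ell-1\in\{0,\dots,\theta-1\}$ votes of value $1$, and
outputs a tally with threshold $\theta$. To cast a variable number
$p\leq\theta$ of votes of value $1$, it votes the truth value of $i\leq p$
for each $i\in[\theta]$; this is a function of $O(\log k)$ registers. The
program has width $O(\log k)$ and length $\nu^{O(1)}$.

The output is $1$ exactly if
$\sum_\varepsilon a_\ell(\varepsilon)x_\varepsilon>A_\ell-b_\ell$, that is,
if $\{\varepsilon:x_\varepsilon=0\}$ violates constraint $\ell$. In
particular $e_0$ has class $0$. Consider a pattern within the budget, and
let $S$ be the set of edges whose features it fixes to $0$. If $S$
satisfies~\eqref{eq:clique}, then so do its supersets, and the pattern is
safe. If $S$ violates constraint $\ell$, select $\ell$ and set all other
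edge features to $1$; this shows that the pattern is unsafe.
Lemma~\ref{lem:prog} gives a $1$-BC of pathwidth $O(\log k)$.
\end{proof}

Two gates can test an exact count. We combine this with a standard Sidon
sequence. Complementary weights for sets and their elements are used
similarly, with exponentially large numbers, in~\cite{CWZ}.

\begin{theorem}\label{thm:two}
Each problem in $\PA$ is NP-hard for $2$-BCs of constant pathwidth.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Vertex Cover} with vertex set $[\nu]$ and
budget $k$. Put $a_v=v+(2\nu+1)v^2$. The sum $a_u+a_v$ determines $u+v$ and
$u^2+v^2$, and hence $\{u,v\}$. Let $P=2a_\nu+1$, and give vertex $v$ the
weight $\omega(v)=P+a_v$. Let $W=\sum_v\omega(v)$ and $\theta=2W+1$. Give
edge $uv$ the weight $\omega(uv)=\theta-\omega(u)-\omega(v)\geq W+1$. All
weights are polynomial in $\nu$.

A set of vertices and edges of total weight $\theta$ contains exactly one
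edge $uv$, because $W<\theta<2(W+1)$. Its vertices then weigh $2P+a_u+a_v$,
which lies strictly between $2P$ and $3P$. There are thus exactly two of
them, and they are $u$ and $v$. So the sets of weight $\theta$ are precisely
the triples $\{u,v,uv\}$.

For each edge $uv$, a plain program computes a shielded bit and votes it
$\omega(uv)$ times. For each vertex $v$, it computes a shielded bit $z_v$,
loads a feature $x_v$, and votes $x_v\wedge z_v$ exactly $\omega(v)$ times.
Using tallies with thresholds $\theta$ and $\theta+1$, it outputs $1$ exactly
if the number of votes of value $1$ equals $\theta$. A pattern within the
budget is unsafe exactly if there is an edge $uv$ for which it fixes
neither $x_u$ nor $x_v$ to $0$. It is therefore safe exactly if the
vertices fixed to $0$ form a cover. The program has constant width, and
Lemma~\ref{lem:prog} completes the proof.
\end{proof}

We next show that the running times in Table~\ref{tab} are optimal. The
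theorem applies, for instance, to $\delta(w)=\lfloor w^\gamma\rfloor$ for
every rational $\gamma\geq0$.

\begin{theorem}\label{thm:eth}
Let $\delta$ be a polynomial-time computable integer function with
$1\leq\delta(w)\leq w^{O(1)}$ and $\delta(w+1)=O(\delta(w))$. Consider
circuits given together with an upper bound $w$ on their rank-width, and
write $\kappa=\kappa(w,\delta(w))$. Unless ETH fails:
\begin{enumerate}[(a)]
\item no problem in $\PA$ can be solved in time
$2^{2^{o(\kappa)}}n^{O(1)}$ on circuits with $d_1\leq\delta(w)$;
\item no problem in $\PA$ can be solved in time $f(w)n^{2^{o(\kappa)}}$ on
circuits with $d_2\leq\delta(w)$;
\item no problem in $\PB$ can be solved in time $2^{o(\kappa)}n^{O(1)}$ on
circuits with $d_1\leq\delta(w)$;
\item no problem in $\PB$ can be solved in time $f(w)n^{2^{o(w)}}$ on
arbitrary circuits.
\end{enumerate}
For $\delta=1$, parts (a) and (c) hold for $0$-BCs and part (b) holds for
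$1$-BCs.
\end{theorem}
\begin{proof}
For (a)--(c) we give a plain program of some width $N$ and apply
Lemma~\ref{lem:compress} with $d=\delta(w)$, where $w\geq w_0$ is least
such that $\lambda\kappa\geq N$. The assumptions on $\delta$ give
$\kappa=\Theta(N)$ and $w=O(\sqrt N)$. So the circuit is built in time
$2^{O(\sqrt N)}$ times a polynomial in the length of the program.

(a) We select a constraint by its binary address, a familiar device in
double-exponential lower bounds~\cite{LM}. Take a \textsc{Vertex Cover}
instance with $\nu$ vertices, at least one edge, and budget $k\leq\nu$. The
program computes $O(\log\nu)$ shielded bits, which select an edge through
a fixed surjection. It then loads a feature $x_v$ for each vertex $v$ in
turn, and keeps one flag recording whether an end of the selected edge
had value $0$. It outputs $1$ exactly if both ends had value $1$. A pattern
within the budget is safe exactly if the vertices it fixes to $0$ form a
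cover. There is no tally, $N=O(\log\nu)$, and the circuit has size
$\nu^{O(1)}$. The assumed algorithm would solve \textsc{Vertex Cover} in
time $2^{\nu^{o(1)}}\nu^{O(1)}$.

(b) Use the program from Theorem~\ref{thm:one}, which has one tally and
$N=O(\log k)$. The circuit has size $\nu^{O(1)}$, and
$2^{o(\kappa)}=k^{o(1)}$. The assumed algorithm would solve
\textsc{Multicoloured Clique} in time $f'(k)\nu^{o(k)}$ for a computable
$f'$.

(c) Take a 3-CNF formula with $\nu$ variables that the all-zero assignment
does not satisfy. A program of width $N=\nu+O(1)$ loads the variables and
evaluates the formula. The circuit has size $2^{O(\sqrt\nu)}$, so the
assumed algorithm would decide satisfiability in time $2^{o(\nu)}$.

(d) We test whether all constraints~\eqref{eq:clique} hold with equality.
Choose distinct nonzero vectors $u_1,\dots,u_m\in\GF^r$, where
$r=\lceil\log(m+1)\rceil$. For each edge $\varepsilon$, load $x_\varepsilon$
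and, for each $\ell$, post it $a_\ell(\varepsilon)$ times with label
$u_\ell$. All posts go on one board. Let
$\sigma_\ell=\sum_\varepsilon a_\ell(\varepsilon)x_\varepsilon-b_\ell$. For
each $y\in\GF^r$, at most two queries with vector $y$ test whether
$\sum_{\ell:\langle u_\ell,y\rangle=1}\sigma_\ell=0$. The program outputs
$1$ exactly if all tests succeed, that is, if
\[
 \sum_{\ell}\sigma_\ell\bigl(1-(-1)^{\langle u_\ell,y\rangle}\bigr)=0
 \qquad\text{for all }y\in\GF^r.
\]
The characters of $\GF^r$ are linearly independent over the reals, so this
holds exactly if all $\sigma_\ell$ are zero. Equality in the first line
of~\eqref{eq:clique} forces $|S|=\binom k2$. Hence $e_0$ has class $0$, and
an example of class $1$ exists exactly if there is a $k$-clique.
Lemma~\ref{lem:prog} gives a circuit of size $\nu^{O(1)}$ and rank-width
$O(\log k)$, and we conclude as in (b).
\end{proof}

The last result on circuits justifies our use of directed rank-width.

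\begin{proposition}\label{pro:undirected}
Each problem in $\PA$ is NP-hard for $0$-BCs whose underlying undirected
graph has constant rank-width.
\end{proposition}
\begin{proof}
Take a \textsc{Vertex Cover} instance with vertex set $[\nu]$ and edges
$\varepsilon_1,\dots,\varepsilon_m$, where $m\geq1$. Create shielded bits
$z_1,\dots,z_m$, each computed by a chain of gates of constant pathwidth.
Create OR-gates $g_{v,j}$ for $0\leq v\leq\nu$ and $j\in[m]$, with arcs
$z_j\to g_{0,j}$. For $v\geq1$ and all $i,j$, add the arc
$g_{v-1,i}\to g_{v,j}$ if $i\leq j$, and the opposite arc otherwise. Arcs
between these gates increase the pair $(j,v)$ lexicographically. So the
graph is acyclic, and $g_{v,j}$ computes $z_1\vee\dots\vee z_j$ for
$v\geq1$.

Add a feature $x_v$ for each vertex. The output is the conjunction of
$g_{1,m}$ and the clauses $\neg g_{v,j}\vee g_{v,j-1}\vee x_v$ for all $j$
and $v\in\varepsilon_j$, with the middle literal omitted if $j=1$. It is
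$1$ exactly if some $z_j$ is $1$ and, for the least such $j$, both ends of
$\varepsilon_j$ have value $1$. A pattern within the budget is thus safe
exactly if the vertices it fixes to $0$ form a cover.

Order the gates $g_{v,j}$ by $v$ and then by $j$. Put $x_v$ at the start of
layer $v$, the chain for $z_j$ just before $g_{0,j}$, the gates of each
clause just after its $g_{v,j}$, and the output last. The undirected edges
across a prefix consist of at most two complete bipartite graphs between
consecutive layers, and of edges incident with $O(1)$ gates. So every
prefix has constant cut rank.
\end{proof}

\subsection{Decision Trees}

A tree is \emph{ordered} if all its paths test features in one common
order. We reuse the padding tree from~\cite[Theorem~29]{OPRS}, where
W[1]-hardness is proved, with a different starting problem.

\begin{theorem}\label{thm:dthard}
For ordered decision trees with $N$ leaves, $\GA_{\|}$ and $\GC_{\|}$ are
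W[2]-hard in the size of the explanation. Unless ETH fails, they cannot be
solved in time $N^{o(\log N)}$.
\end{theorem}
\begin{proof}
Take a \textsc{Hitting Set} instance with sets $S_1,\dots,S_m\subseteq U$
and budget $k$. Use the elements of $U$ as features, in a fixed order. The
\emph{chain} of $S_j$ tests its elements in order, answers $1$ at the first
value $1$, and answers $0$ if there is none. A \emph{selector} is a binary
tree with $m$ leaves, whose $j$-th leaf is replaced by the chain of $S_j$.
Attach a selector to each leaf of a complete binary tree of depth $k$. Every
inner node outside the chains tests its own fresh feature. The resulting
tree is ordered, and $N\leq2^km(|U|+1)$.

Fixing the elements of a hitting set to $1$ gives a $0$-safe pattern.
Conversely, consider a $0$-safe pattern that fixes at most $k$ features, $i$
of them in the top tree. At least $2^{k-i}>k-i$ selectors remain reachable,
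so one of these has none of its fresh features fixed. All its chains are
reachable. To exclude their $0$-leaves, the pattern must fix an element of
each $S_j$ to $1$. This proves W[2]-hardness.

Now take a 3-CNF formula with $\nu=k^2$ variables, and divide them into $k$
groups of size $k$. Let $U$ consist of all assignments to single groups.
Create one set for each group, containing its assignments, and one set for
each clause, containing the assignments that satisfy it. A hitting set of
size at most $k$ chooses one assignment per group, so it exists exactly if
the formula is satisfiable. Here $N=2^{O(k)}$, and time $N^{o(\log N)}$
would be $2^{o(\nu)}$.
\end{proof}

\section{Conclusion}\label{sec:con}

At bounded rank-width, a circuit can be explained efficiently however
often it votes, as long as at most one vote has an unbounded quorum. A
second such vote makes smallest abductive and global explanations NP-hard
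to find. Local contrastive and subset-minimal explanations remain
computable in polynomial time for all thresholds.

Some questions remain. Our lower bounds match $\kappa(w,d)$ only for $d$
polynomial in $w$, and we do not know the right function for larger $d$.
Lemma~\ref{lem:count} applies to arbitrary graphs, so it is natural to ask
whether the memories of Lemma~\ref{lem:memory} give matching lower bounds
for domination problems with thresholds. It also remains to determine how
well smallest explanations can be approximated at bounded rank-width when
two gates have large quorums.

\begin{thebibliography}{99}

\bibitem{BMPS} P.~Barcel\'o, M.~Monet, J.~P\'erez, and B.~Subercaseaux.
Model interpretability through the lens of computational complexity.
In \emph{NeurIPS}, 2020.

\bibitem{BAZK} S.~Bassan, G.~Amir, M.~Zehavi, and G.~Katz.
What makes an ensemble (un)interpretable? arXiv:2506.08216, 2025.

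\bibitem{BDJ} B.~Bergougnoux, J.~Dreier, and L.~Jaffke.
A logic-based algorithmic meta-theorem for mim-width.
In \emph{SODA}, 2023. arXiv:2202.13335.

\bibitem{BKN} B.~Bergougnoux, T.~Korhonen, and J.~Nederlof.
Tight lower bounds for problems parameterized by rank-width.
In \emph{STACS}, 2023. arXiv:2210.02117.

\bibitem{BTV} B.-M.~Bui-Xuan, J.~A.~Telle, and M.~Vatshelle.
Fast dynamic programming for locally checkable vertex subset and vertex
partitioning problems. \emph{Theoret. Comput. Sci.}, 511:66--76, 2013.

\bibitem{CM} F.~Capelli and S.~Mengel.
Tractable QBF by knowledge compilation. In \emph{STACS}, 2019.

\bibitem{CWZ} L.~Chen, X.~Wu, and G.~Zhang.
Approximation algorithms for interdiction problem with packing
constraints. arXiv:2204.11106, 2022.

\bibitem{CMR} B.~Courcelle, J.~A.~Makowsky, and U.~Rotics.
Linear time solvable optimization problems on graphs of bounded
clique-width. \emph{Theory Comput. Syst.}, 33:125--150, 2000.

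\bibitem{Book} M.~Cygan, F.~V.~Fomin, {\L}.~Kowalik, D.~Lokshtanov,
D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DGH} J.~Dreier, R.~Ganian, and T.~Hamm.
Approximate evaluation of quantitative second order queries.
arXiv:2305.02056, 2023.

\bibitem{KR} M.~M.~Kant\'e and M.~Rao.
The rank-width of edge-coloured graphs.
\emph{Theory Comput. Syst.}, 52:599--644, 2013.

\bibitem{KLT} F.~Koriche, J.-M.~Lagniez, and C.~Tran.
Probabilistic linear explanations. arXiv:2609.19077, 2026.

\bibitem{LM} M.~Lampis and V.~Mitsou.
Treewidth with a quantifier alternation revisited. In \emph{IPEC}, 2017.

\bibitem{OPRS} S.~Ordyniak, G.~Paesani, M.~Rychlicki, and S.~Szeider.
Explaining decisions in ML models: a parameterized complexity analysis
(Part~I). arXiv:2511.03545, 2025. Conference version in \emph{KR}, 2024.

\bibitem{OS} S.~Oum and P.~Seymour.
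Approximating clique-width and branch-width.
\emph{J. Combin. Theory Ser. B}, 96:514--528, 2006.

\end{thebibliography}
\end{document}
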